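\documentclass[a4paper]{article}
\usepackage[a4paper, scale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amssymb,amsmath}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\ex}{\mathrm e}
\newcommand{\ic}{\mathrm i}
\newcommand{\Rspace}{\mathbb{R}}
\newcommand{\Cspace}{\mathbb{C}}
\newcommand{\Nspace}{\mathbb{N}}
\newcommand{\Zspace}{\mathbb{Z}}
\newcommand{\vPh}{\mathbf \Phi}
\newcommand{\vPhsub}{\vPh_{\mathrm{subh}}}
\newcommand{\vy}{\mathbf y}
\newcommand{\vzero}{\mathbf 0}
\newcommand{\vC}{\mathbf C}
\newcommand{\vD}{\mathbf D}
\newcommand{\vE}{\mathbf E}
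\newcommand{\vH}{\mathbf H}
\newcommand{\vI}{\mathbf I}
\newcommand{\vJ}{\mathbf J}
\newcommand{\vQ}{\mathbf Q}
\newcommand{\vW}{\mathbf W}
\newcommand{\vZ}{\mathbf Z}

\title{A short proof of explicit error bounds for the Koopman-Hill projection\\ of analytic linear time-periodic dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Koopman-Hill projection approximates the fundamental solution matrix of a linear time-periodic system by means of the exponential of its Hill matrix, truncated at order $N$. For system matrices whose Fourier coefficients satisfy $\norm{\vJ_k} \leq a \ex^{-b\abs{k}}$ with $b > \ln 2$, Bayer and Leine bounded the truncation error at time $t$ by $(2\ex^{-b})^N(\ex^{4a\abs{t}} - 1)$. Their proof rests on multi-index series expansions and combinatorial estimates. This paper derives the bound in a few lines, by applying Gronwall's inequality to a weighted maximum of the block errors. Under the same assumption, the argument yields the smaller bound $(2\ex^{-b})^{N+1}(\ex^{3a\abs{t}} - 1)$, and a variant covers the subharmonic formulation with exponent $2N+1$. A different choice of the weight shows that both formulations converge exponentially in $N$ on bounded time intervals for every decay rate $b>0$. A scalar example and the Mathieu equation illustrate the bounds.
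\end{abstract}

\section{Introduction}

The Koopman-Hill projection method of Bayer and Leine~\cite{Bayer2023} obtains an approximate fundamental solution matrix of a linear time-periodic system from one matrix exponential. In~\cite{Bayer2025}, they established an explicit bound on its truncation error for systems whose Fourier coefficients decay at a sufficiently large exponential rate. The purpose of the present paper is to show that this bound follows from a single elementary differential inequality.

The systems in question are the linear time-periodic (LTP) differential equations
\begin{align}\label{eq:ode}
	\dot{\vy}(t) = \vJ(t) \vy(t) \;, && \vJ(t+T) = \vJ(t) \in \Rspace^{n \times n} \;,
\end{align}
which describe parametric excitation as well as small perturbations of periodic solutions of nonlinear systems. Their stability can be studied in the time domain, by integrating over one period, or in the frequency domain, through the eigenvalues of a truncated Hill matrix~\cite{Lazarus2010,Zhou2004}. The Koopman-Hill method lies between the two, as it uses the Hill matrix to approximate the time evolution. It has been combined with real-valued harmonic balance~\cite{Bayer2024} and extended to differential-algebraic equations~\cite{Schuetz2026}.

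The main theorem of Bayer and Leine~\cite[Thm.~4]{Bayer2025} assumes $\norm{\vJ_k} \leq a\ex^{-b\abs{k}}$ with $b > \ln 2$ for the Fourier coefficients of $\vJ$. It bounds the error at truncation order $N$ by $(2\ex^{-b})^N(\ex^{4a\abs{t}}-1)$. Its proof, the only earlier one that we know of, expands the exact and the approximate solution in series over integer tuples. The expansions are verified with a derivative recursion that relies on Vandermonde-type identities. The tuples missing from the approximation are then counted, and the resulting sum is estimated through an exact Taylor remainder.

The closest other results concern quantum dynamics. For Hermitian time-periodic Hamiltonians, Mizuta and Fujii~\cite[Thms.~4 and~10]{Mizuta2023} bound the error of a related truncation in Fourier space. They use Dyson series and an estimate of Lieb-Robinson type~\cite{Lieb1972}. Finite sections of exponentials of infinite skew-Hermitian matrices are studied by Shao~\cite{Shao2014}.

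The proof given here does not expand either solution. The exact solution satisfies the same differential equations as the blocks of the Koopman-Hill approximation. Truncation can therefore be read as an error in the \emph{initial condition}, located at the discarded frequencies. This initial error is small in a norm that discounts high frequencies, and Gronwall's inequality~\cite{Gronwall1919} controls its growth. The use of exponential weights to show that distant sites have little influence is a classical idea, familiar from the work of Combes and Thomas~\cite{Combes1973}. The block equations themselves appear in~\cite[Sec.~5.3]{Bayer2025}. Our contribution is the direct estimate of these equations, together with a choice of partial sums that makes the same estimate apply to the subharmonic formulation.

We recover both error bounds of~\cite{Bayer2025} under their original assumptions and with smaller constants. We also obtain explicit bounds for every $b>0$, which answers the question raised in~\cite[Sec.~7]{Bayer2025} of whether $b>\ln 2$ can be dropped. All of these bounds grow with $\abs{t}$.

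Section~\ref{sec:background} fixes the notation and derives the block equations. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:subh} treats the subharmonic formulation. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. No result of~\cite{Bayer2025} is used in the proofs.

\section{Theoretical background and notation}\label{sec:background}
This section collects the definitions and the one standard inequality that we need. The set $\Nspace$ contains zero. The symbol $\norm{\cdot}$ stands for a fixed induced matrix norm on $\Cspace^{n\times n}$, for instance any $p$-norm, so that $\norm{\vI} = 1$.

\subsection{Floquet theory}
Let $\omega = 2\pi/T$ and let the system matrix be given by its Fourier series
\begin{align}\label{eq:fourier}
	\vJ(t) = \sum_{k \in \Zspace} \vJ_k \ex^{\ic k \omega t} \;.
\end{align}
In all statements below, this series converges absolutely, so $\vJ$ is continuous. The fundamental solution matrix $\vPh$ of Equation~\eqref{eq:ode} is defined by
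\begin{align}\label{eq:Phi}
	\dot{\vPh} = \sum_{k \in \Zspace} \vJ_k \ex^{\ic k \omega t} \, \vPh \;, && \vPh(0) = \vI \;.
\end{align}
The eigenvalues of the monodromy matrix $\vPh(T)$ are the Floquet multipliers. The system is asymptotically stable exactly when all of them have modulus less than one~\cite{Teschl2012}.

\subsection{The Koopman-Hill projection and its block equations}\label{sec:blocks}
Fix a truncation order $N \in \Nspace$. The Hill matrix $\vH$ consists of the $n\times n$ blocks
\begin{align}\label{eq:H}
	\vH_{jl} = \vJ_{j-l} - \ic j \omega \, \delta_{jl} \vI \;, && j, l = -N, \dots, N \;.
\end{align}
Let $\vW$ be the vertical stack of $2N+1$ identity matrices, and let $\vC = (\vzero, \dots, \vzero, \vI, \vzero, \dots, \vzero)$ select the central block. The direct Koopman-Hill projection approximates $\vPh(t)$ by $\vC \ex^{\vH t} \vW$.

The blocks $\vZ_j(t)$ of $\ex^{\vH t}\vW$ obey $\dot{\vZ}_j = -\ic j \omega \vZ_j + \sum_{\abs{l} \leq N} \vJ_{j-l} \vZ_l$. We remove the diagonal term and extend by zero, setting
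\begin{align}
	\vQ_j(t) := \ex^{\ic j \omega t} \vZ_j(t) \quad \text{for } \abs{j} \leq N \;, && \vQ_j(t) := \vzero \quad \text{for } \abs{j} > N \;.
\end{align}
Then $\vQ_0(t) = \vC\ex^{\vH t}\vW$, and the product rule with the substitution $k = j-l$ gives
\begin{align}\label{eq:Q}
	\dot{\vQ}_j = \sum_{k \in \Zspace} \vJ_k \ex^{\ic k \omega t} \, \vQ_{j-k} \;, && \vQ_j(0) = \vI && \text{for } \abs{j} \leq N \;.
\end{align}

\subsection{Gronwall's inequality}
For a continuous function $u:[0,\infty) \to \Rspace$ and constants $u_0, \kappa \geq 0$, we use Gronwall's inequality in the form
\begin{align}\label{eq:gronwall}
	u(t) \leq u_0 + \kappa \int_0^t u \diff \tau \quad \text{for all } t \geq 0
	\qquad \Longrightarrow \qquad
	\kappa \int_0^t u \diff \tau \leq u_0 \left(\ex^{\kappa t} - 1\right) \quad \text{for all } t \geq 0 \;.
\end{align}
Indeed, the hypothesis says that $\ex^{-\kappa t}\bigl(u_0 + \kappa\int_0^t u \diff\tau\bigr)$ has a nonpositive derivative.

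\section{Main result: A short proof of the error bound}\label{sec:main}
The decay condition is the one used in~\cite{Bayer2025}. Every real-analytic periodic system matrix satisfies it for some $a$ and $b$.

\begin{assu}\label{assu:b}
	For some $a, b > 0$, the Fourier coefficients satisfy $\norm{\vJ_k} \leq a \ex^{-b\abs{k}}$ for every $k \in \Zspace$.
\end{assu}

The proof uses the Fourier coefficients only through one weighted sum, so we state the result in terms of that sum. Its second part contains~\cite[Thm.~4]{Bayer2025}.

\begin{theorem}[Error bound for the direct projection]\label{thm:direct}
	Let $0 < q \leq 1$ be such that
	\begin{align}\label{eq:kappa}
		\kappa := \sum_{k \in \Zspace} \norm{\vJ_k} q^{-\abs{k}} < \infty \;.
	\end{align}
	Then, for all $N \in \Nspace$ and $t \in \Rspace$,
	\begin{align}\label{eq:bound}
		\norm{\vPh(t) - \vC\ex^{\vH t}\vW} \leq q^{N+1} \left(\ex^{\kappa\abs{t}} - 1\right) \;.
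	\end{align}
	In particular, if Assumption~\ref{assu:b} holds with $b > \ln 2$, then
	\begin{align}\label{eq:bound:BL}
		\norm{\vPh(t) - \vC\ex^{\vH t}\vW} \leq (2\ex^{-b})^{N+1}\left(\ex^{3a\abs{t}} - 1\right) \leq (2\ex^{-b})^{N}\left(\ex^{4a\abs{t}} - 1\right) \;.
	\end{align}
	In this case, for $t \neq 0$, the error does not exceed a given $E_{\mathrm{des}} > 0$ whenever
	\begin{align}\label{eq:Nmin}
		N \geq N^* := \frac{4a\abs{t} + \ln\left(1 - \ex^{-4a\abs{t}}\right) - \ln E_{\mathrm{des}}}{b - \ln 2} \;.
	\end{align}
\end{theorem}

\begin{proof}
	Define the block errors and their weighted maximum by
	\begin{align}
		\vE_j := \vPh - \vQ_j \;, && u(t) := \max_{j \in \Zspace} \, q^{\abs{j}} \norm{\vE_j(t)} \;.
	\end{align}
	Since $\vE_j = \vPh$ for $\abs{j} > N$, the maximum may be restricted to $\abs{j} \leq N+1$. Thus $u$ is continuous and $u(0) = q^{N+1}$. We claim that
	\begin{align}\label{eq:key}
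		q^{\abs{j}} \bigl\Vert \dot{\vE}_j \bigr\Vert \leq \kappa u && \text{for all } j \in \Zspace \;.
	\end{align}
	For $\abs{j} > N$, this follows from $\dot{\vE}_j = \vJ(t)\vE_j$ and $\norm{\vJ(t)} \leq \kappa$. For $\abs{j} \leq N$, subtract Equation~\eqref{eq:Q} from Equation~\eqref{eq:Phi} and use $\abs{j} \geq \abs{j-k} - \abs{k}$ to obtain
	\begin{align}\label{eq:estimate}
		q^{\abs{j}} \bigl\Vert \dot{\vE}_j \bigr\Vert
		= q^{\abs{j}} \Bigl\Vert \sum_{k \in \Zspace} \vJ_k \ex^{\ic k \omega t} \vE_{j-k} \Bigr\Vert
		\leq \sum_{k \in \Zspace} \norm{\vJ_k} q^{-\abs{k}} \; q^{\abs{j-k}} \norm{\vE_{j-k}} \leq \kappa u \;.
	\end{align}
	Let $t \geq 0$. Integrating~\eqref{eq:key} and maximizing over $j$ gives $u(t) \leq q^{N+1} + \kappa\int_0^t u \diff\tau$. As $\vE_0(0) = \vzero$, inequalities~\eqref{eq:key} and~\eqref{eq:gronwall} yield
	\begin{align}
		\norm{\vE_0(t)} \leq \kappa \int_0^t u \diff\tau \leq q^{N+1}\left(\ex^{\kappa t} - 1\right) \;.
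	\end{align}
	Inequality~\eqref{eq:key} is unchanged by reversing time, so~\eqref{eq:bound} also holds for $t<0$.

	Under Assumption~\ref{assu:b} with $b > \ln 2$, the choice $q = 2\ex^{-b} < 1$ gives $\kappa \leq a\sum_{k \in \Zspace} 2^{-\abs{k}} = 3a$, which proves~\eqref{eq:bound:BL}. Condition~\eqref{eq:Nmin} states that the last expression in~\eqref{eq:bound:BL} is at most $E_{\mathrm{des}}$.
\end{proof}

The threshold $\ln 2$ enters only through the choice $q = 2\ex^{-b}$. Any other $q$ between $\ex^{-b}$ and $1$ is admissible as well.

\begin{cor}[Arbitrary exponential decay]\label{cor:allb}
	Let Assumption~\ref{assu:b} hold with any $b > 0$, and let $0 < c < b$. Then, for all $N \in \Nspace$ and $t \in \Rspace$,
	\begin{align}\label{eq:bound:allb}
		\norm{\vPh(t) - \vC\ex^{\vH t}\vW} \leq \ex^{-c(N+1)} \left( \exp\left( a\abs{t} \coth \tfrac{b-c}{2} \right) - 1 \right) \;.
	\end{align}
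\end{cor}
\begin{proof}
	Apply Theorem~\ref{thm:direct} with $q = \ex^{-c}$, for which $\kappa \leq a \sum_{k \in \Zspace} \ex^{-(b-c)\abs{k}} = a\coth\frac{b-c}{2}$.
\end{proof}

\section{Improved error bound for the subharmonic projection}\label{sec:subh}
The subharmonic projection~\cite{Bayer2023,Bayer2024,Bayer2025} replaces the central block by an alternating sum of blocks. We show that the proof of Theorem~\ref{thm:direct} carries over when single frequencies are replaced by intervals of frequencies.

\subsection{Subharmonic formulation}
Regard $\vJ$ as $2T$-periodic and let $\tilde{\vH}$ be the corresponding Hill matrix of order $2N$. We label its $4N+1$ block rows and columns by $j, l \in \frac12\Zspace \cap [-N,N]$. Its blocks are then given by Equation~\eqref{eq:H}, with $\vJ_k := \vzero$ for $k \notin \Zspace$. Let $\tilde{\vD} = \diag(-N, -N+\frac12, \dots, N) \otimes \vI$, let $\tilde{\vW}$ be the stack of $4N+1$ identity matrices, and denote the blocks of $\ex^{\ic\omega\tilde{\vD}t}\ex^{\tilde{\vH}t}\tilde{\vW}$ by $\tilde{\vQ}_j(t)$. The subharmonic projection is
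\begin{align}\label{eq:subh:def}
	\vPhsub(t) := (\vI, -\vI, \vI, \dots, -\vI, \vI) \, \ex^{\ic\omega\tilde{\vD}t}\ex^{\tilde{\vH}t}\tilde{\vW} = \sum_{j \in \frac12\Zspace \cap [-N,N]} (-1)^{2j} \tilde{\vQ}_j(t) \;.
\end{align}
With $\tilde{\vQ}_j := \vzero$ for $\abs{j} > N$, the computation of Section~\ref{sec:blocks} gives
\begin{align}\label{eq:subh:Q}
	\dot{\tilde{\vQ}}_j = \sum_{k \in \Zspace} \vJ_k \ex^{\ic k \omega t} \, \tilde{\vQ}_{j-k} \;, && \tilde{\vQ}_j(0) = \vI && \text{for } j \in \tfrac12\Zspace \cap [-N,N] \;.
\end{align}

\subsection{Convergence of the subharmonic projection}
The second part of the following theorem contains~\cite[Thm.~7]{Bayer2025}.

\begin{theorem}[Error bound for the subharmonic projection]\label{thm:subh}
	Let $0 < q \leq 1$ satisfy~\eqref{eq:kappa}. Then, for all $N \in \Nspace$ and $t \in \Rspace$,
	\begin{align}\label{eq:subh:bound}
		\norm{\vPh(t) - \vPhsub(t)} \leq q^{2N+1}\left(\ex^{\kappa\abs{t}} - 1\right) \;.
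	\end{align}
	Consequently, under their respective assumptions, the bounds~\eqref{eq:bound:BL} and~\eqref{eq:bound:allb} hold for $\vPhsub$ with $2N$ in place of $N$ on the right-hand sides, and condition~\eqref{eq:Nmin} relaxes to $N \geq N^*/2$.
\end{theorem}

\begin{proof}
	For integers $r \leq s$, define
	\begin{align}
		\vE_{r,s} := \vPh - \sum_{j \in \frac12\Zspace \cap [r,s]} (-1)^{2j}\tilde{\vQ}_j \;, &&
		\ell(r,s) := \max\{r, -s, -N\} \;, &&
		u(t) := \max_{r \leq s} \, q^{\ell(r,s)} \norm{\vE_{r,s}(t)} \;.
	\end{align}
	If $[r,s]$ meets $[-N,N]$, then replacing it by the intersection changes neither $\vE_{r,s}$ nor $\ell(r,s)$. So only two kinds of intervals need to be considered.

	If $[r,s]$ is disjoint from $[-N,N]$, then $\vE_{r,s} = \vPh$ and $\ell(r,s) \geq N+1$, with equality for $r = s = N+1$.

	If $[r,s] \subseteq [-N,N]$, then $\vE_{r,s}(0) = \vzero$, because the alternating sum begins and ends with a plus sign. An integer shift of $j$ preserves the sign $(-1)^{2j}$, so Equations~\eqref{eq:Phi} and~\eqref{eq:subh:Q} give
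	\begin{align}\label{eq:subh:E}
		\dot{\vE}_{r,s} = \sum_{k \in \Zspace} \vJ_k \ex^{\ic k \omega t} \, \vE_{r-k,s-k} \;.
	\end{align}

	Hence $u$ is the maximum of finitely many continuous functions, and $u(0) = q^{N+1}$. Moreover,
	\begin{align}\label{eq:subh:key}
		q^{\ell(r,s)} \bigl\Vert \dot{\vE}_{r,s} \bigr\Vert \leq \kappa u && \text{for all integers } r \leq s \;.
	\end{align}
	For intervals of the first kind, this follows from $\norm{\vJ(t)} \leq \kappa$. For those of the second kind, it follows from Equation~\eqref{eq:subh:E} and $\ell(r,s) \geq \ell(r-k,s-k) - \abs{k}$, exactly as in~\eqref{eq:estimate}.

	For $t \geq 0$, integration again gives $u(t) \leq q^{N+1} + \kappa\int_0^t u \diff\tau$. The full interval has $\vE_{-N,N} = \vPh - \vPhsub$ and $\ell(-N,N) = -N$. Therefore~\eqref{eq:subh:key} and~\eqref{eq:gronwall} yield
	\begin{align}
		q^{-N} \norm{\vPh(t) - \vPhsub(t)} \leq \kappa\int_0^t u \diff\tau \leq q^{N+1}\left(\ex^{\kappa t} - 1\right) \;.
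	\end{align}
	Time reversal covers $t<0$. The remaining statements follow by choosing $q = 2\ex^{-b}$ or $q = \ex^{-c}$ as before.
\end{proof}

The two exponents have the same meaning. The exponent $N+1$ is the smallest integer shift that moves the central frequency out of $[-N,N]$. The exponent $2N+1$ is the smallest integer shift that moves the whole interval $[-N,N]$ off itself.

\section{Examples}\label{sec:examples}
We evaluate the bounds for two systems from~\cite[Sec.~6]{Bayer2025}. Both have $\vJ_k = \vzero$ for $\abs{k} > 1$, so that $\kappa = \norm{\vJ_0} + \sigma/q$ with $\sigma := \norm{\vJ_1} + \norm{\vJ_{-1}}$. Put $M = N+1$ for the direct and $M = 2N+1$ for the subharmonic projection. If $0 < \sigma\abs{t} \leq M$, the choice $q = \sigma\abs{t}/M$ in Theorems~\ref{thm:direct} and~\ref{thm:subh} bounds the error by
\begin{align}\label{eq:example}
	\ex^{\norm{\vJ_0}\abs{t}} \left( \frac{\ex\,\sigma\abs{t}}{M} \right)^{M} \;.
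\end{align}
This expression decreases with $M$ in the stated range.

\subsection{Scalar example}\label{sec:scalar}
The equation $\dot y = (\beta + 2\gamma\cos t)\,y$ has $J_0 = \beta$ and $J_{\pm1} = \gamma$. For $\beta = 0.01$, $\gamma = 0.8$ and $t = 6.5$, the bound~\eqref{eq:example} is below $10^{-6}$ for $M \geq 40$. This accuracy is thus guaranteed by $N = 39$ for the direct projection and by $N = 20$ for the subharmonic one. The optimized direct bound $(8\gamma t/N)^N(\ex^N - 1)$ of~\cite[Sec.~6.1]{Bayer2025} requires $N = 127$.

The same equation bears on the suggestion in~\cite[Sec.~7]{Bayer2025} that there may be a bound independent of $t$. Let $\beta > 0$ and $\gamma \neq 0$. The fundamental solution is $\ex^{\beta t}p(t)$ with $p(t) = \ex^{2\gamma\sin t} = \sum_k c_k\ex^{\ic kt}$. Infinitely many $c_k$ are nonzero, since a highest nonzero harmonic would contradict $\dot p = 2\gamma p\cos t$. The Laplace transform $\sum_k c_k/(z - \beta - \ic k)$ of the solution therefore continues to a meromorphic function with infinitely many poles on the line $\operatorname{Re} z = \beta$.

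Both projections are finite linear combinations of terms $t^m\ex^{\lambda t}$, so their Laplace transforms are rational and cannot cancel all these poles. A bounded error would have a transform that is holomorphic for $\operatorname{Re} z > 0$. Hence, for every $N$, the absolute error of either projection is unbounded on $[0,\infty)$. Assumption~\ref{assu:b} alone thus admits no absolute error bound that is uniform over all times.

\subsection{Mathieu equation}
In the state $(x,\dot x)$, the Mathieu equation $\ddot x + (\delta + \epsilon\cos\omega t)\,x = 0$ has the Fourier coefficients
\begin{align}
	\vJ_0 = \begin{pmatrix} 0 & 1 \\ -\delta & 0 \end{pmatrix} \;, &&
	\vJ_{\pm1} = \begin{pmatrix} 0 & 0 \\ -\epsilon/2 & 0 \end{pmatrix} \;.
\end{align}
In the $2$-norm, $\norm{\vJ_0} = \max\{1,\abs{\delta}\}$ and $\sigma = \abs{\epsilon}$. For $\omega = 2$, $\epsilon = 2.4$, $\abs{\delta} \leq 1$ and $t = T = \pi$, the bound~\eqref{eq:example} is below $10^{-6}$ for $M \geq 34$. The monodromy matrix is thus approximated to this accuracy with $N = 33$ by the direct projection and with $N = 17$ by the subharmonic one.

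\section{Conclusion}\label{sec:conclusion}
The error bound of Bayer and Leine follows from the block equations~\eqref{eq:Q}, the triangle inequality and Gronwall's inequality. The series representations, the counting of index tuples and the remainder estimates of the original proof are not needed for it. Applied to alternating sums over intervals, the same argument proves the subharmonic bound. Since the weight can be chosen freely, both projections converge exponentially in $N$, uniformly on bounded time intervals, whenever the Fourier coefficients decay at some positive exponential rate.

The bounds concern truncation only and do not include rounding errors. They also discard the oscillation of the factors $\ex^{\ic k\omega t}$ and any damping in the system, so they can be pessimistic for long times. By Section~\ref{sec:scalar}, a bound on the absolute error that is uniform in time would need further hypotheses, such as a stability condition.

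\end{document}
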